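# Truncated Combinations of Brownian Motions Approximate Step Functions Exponentially Fast

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the random space $\mathcal G_P$ spanned by the constants and $P$ independent Brownian motions on $[0,1]$. Regression estimates in such spaces are truncated at a level $\pm L$, and we ask how well truncated elements of $\mathcal G_P$ approximate a step function with values $\pm L$ and $k$ jumps. Without truncation, the worst-case squared $L_2$ error is at least of order $1/P$. With truncation it is exponentially small, and for fixed $k$ we find the exact exponent in three senses. For a given target the error is $\exp(-P/k)$, up to Gaussian fluctuations of order $\sqrt P$ in the exponent. Its expectation is $(k/(k+1))^{P+o(P)}$. Its supremum over all targets with at most $k$ jumps is almost surely $\exp(-P/(ek)+o(P))$. For bounded responses and a bounded design density, we deduce that least squares over thresholded functions has excess risk $O(k\log^2N/N)$ on such targets, using $N$ data and $O(k\log N)$ features.

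## 1 Introduction

We consider regression with randomly generated features. We observe i.i.d. pairs $(x_n,y_n)_{n\le N}$, where $x_n\in[0,1]$ and $\mathbb E[y_n\mid x_n]=f^*(x_n)$. The target $f^*$ is unknown, but a bound $\|f^*\|_\infty\le L$ is given.

**Regression with Brownian motions:** Maillard and Munos [15] build features by summing basis functions with independent Gaussian weights. They fit a function $g$ in the span of $P$ such features and return $T_Lg=\max(-L,\min(g,L))$. With the hat basis, the features are, up to scaling, $\xi_p+B_p$, where the $B_p$ are Brownian motions and the $\xi_p$ are standard normal constants, all independent. They prove a squared approximation error $O(\log P/P)$ for targets in the kernel space $H^1([0,1])$.

We keep the constant as a separate intercept. Writing $B=(B_1,\dots,B_P)$, we set
$$\mathcal G_P=\{c+\langle w,B(\cdot)\rangle:\ c\in\mathbb R,\ w\in\mathbb R^P\}.$$
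Appendix C shows that our limit theorems also hold for the span of the $\xi_p+B_p$.

**Our motivation** In [15], truncation serves to control the estimation error. However, $T_L(\mathcal G_P)$ is not a linear space, and it could approximate some functions much better than $\mathcal G_P$ does. Does this happen, and by how much?

The natural test is a target $f_A=L(2\cdot\mathbf 1_A-1)$ that takes only the two extreme values. We say that $A\subset[0,1]$ has $k$ *jumps* if $\mathbf 1_A$ is a right-continuous step function with exactly $k$ discontinuities, all in $(0,1)$. Let $\mathcal A_k$ be the class of sets with at most $k$ jumps. With $|\cdot|$ denoting Lebesgue measure, define
$$\mathrm{err}_P(A)=\inf_{g\in\mathcal G_P}\big|\{g>0\}\,\triangle\,A\big|,\qquad \mathrm{err}_{P,k}=\sup_{A\in\mathcal A_k}\mathrm{err}_P(A).$$
A wrong sign costs at least $L$, and $T_L(s^2g-s)\to f_{\{g>0\}}$ pointwise as $s\to\infty$. Thus
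$$L^2\,\mathrm{err}_P(A)\le\inf_{g\in\mathcal G_P}\|f_A-T_Lg\|_2^2\le4L^2\,\mathrm{err}_P(A).\tag{1}$$

**Motivating Example: a single jump.** Let $A=[a,1]$. If $a$ is uniform, the second-moment kernel of $\mathbf 1_A$ is $\min(x,x')$, with eigenvalues $\pi^{-2}(j-1/2)^{-2}$. Hence the squared distance from $f_A$ to any given space of dimension $P+1$ is at least $cL^2/P$ on average over $a$. Bounds based on the kernel norm also give only polynomial rates, since going from $-L$ to $L$ within distance $\varepsilon$ requires squared norm at least $4L^2/\varepsilon$.

We will see that, up to factors $e^{o(P)}$, the error after truncation is $e^{-P}$ typically, $2^{-P}$ in expectation, and $e^{-P/e}$ for the worst position of the jump.

**Our contribution** In Section 2, we determine how many Brownian motions are needed to separate finitely many labelled points. Conic geometry reduces this to counting the contacts of a taut string with a single Brownian path. We bound that count from both sides by numbers of faces of concave majorants.

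In Section 3, we give the main results. Theorem 5 is a central limit theorem for $\log\mathrm{err}_P(A)$, together with the exponential rate of every positive moment. Theorem 6 bounds $\mathrm{err}_{P,k}$ for all $k\le P$ and shows that the exponent $1/(ek)$ is exact for fixed $k$. Its lower bound is the hardest step, because it requires finding exceptional times of a path whose dimension grows. Section 4 compares these results with earlier work.

## 2 Elements of theory about random cones and concave majorants

We recall two classical tools (Sections 2.1 and 2.2) and then combine them (Section 2.3). Logarithms are natural.

### 2.1 Intrinsic volumes of a cone

For a polyhedral cone $C\subset\mathbb R^n$, project a standard Gaussian vector onto $C$. Let $V(C)$ be the dimension of the face that contains the projection in its relative interior. Variables attached to different cones are taken independent. For a random cone, we first draw the cone.

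The polar cone satisfies $V(C^\circ)=n-V(C)$ in law, and $V(C\times D)=V(C)+V(D)$ in law. Let $Q$ be a uniform orthogonal matrix. By the conic kinematic formula and the interlacing inequalities [1, Section 5], $\mathbb P(C\cap QD\ne\{0\})$ lies between $\mathbb P(V(C)+V(D)>n)$ and $\mathbb P(V(C)+V(D)\ge n)$. The case of two subspaces, which is excluded there, is immediate. Applying this to the polars gives
$$\mathbb P\big(V(C)+V(D)>n\big)\le\mathbb P(C+QD=\mathbb R^n)\le\mathbb P\big(V(C)+V(D)\ge n\big).\tag{2}$$
The following consequences are known in more precise forms [8].

**Lemma 1** *Let $G$ be a $P\times n$ standard Gaussian matrix. Then*
$$\mathbb P(V(C)>P)\le\mathbb P(GC=\mathbb R^P)\le\mathbb P(V(C)\ge P),$$
*and $V(GC)$ is stochastically dominated by $V(C)+1$.*

**Proof:** If $P>n$, the three probabilities vanish. Otherwise $\ker G$ is a uniform subspace of dimension $n-P$, and (2) gives the first claim.

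Let $\Pi$ keep the first $j\le P$ coordinates. The law of $GC$ is orthogonally invariant, so (2) and the first claim give
$$\mathbb P(V(GC)>j)\le\mathbb P(\Pi GC=\mathbb R^j)\le\mathbb P(V(C)\ge j).$$
For $j>P$ the left side is zero. ∎

### 2.2 Faces of a concave majorant

Consider a planar walk with $n$ i.i.d. steps $(\Delta_i,\sqrt{\Delta_i}\,g_i)$. The $\Delta_i$ are either constant or exponential, and the $g_i$ are standard normal and independent of them. The *faces* are the linear pieces of the least concave majorant of the walk. Let $F(n)$ be their number, and $F^+(n)$ the number with positive slope. The next lemma goes back to Sparre Andersen and Spitzer [17, 18].

**Lemma 2** *Let $X(n)$ count the faces with slope in a given Borel set. Let $p_\ell$ be the probability that the chord of $\ell$ steps has slope in that set. Then, as power series in $s$,*
$$\sum_{n\ge0}s^n\,\mathbb Ez^{X(n)}=\exp\Big(\sum_{\ell\ge1}\big(1+(z-1)p_\ell\big)\frac{s^\ell}{\ell}\Big).\tag{3}$$
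*In particular, $F(n)$ and $F^+(n)$ are distributed as sums of independent Bernoulli variables with parameters $1/i$ and $1/(2i)$ respectively, $1\le i\le n$.*

**Proof:** The faces consist of $\ell_1,\dots,\ell_r$ steps exactly when each of these consecutive groups stays below its chord and the chord slopes decrease. Almost surely, exactly one cyclic shift of a group stays below its chord. Shifting changes neither the chord nor the law of the steps. Symmetrizing over the order of the groups gives
$$\mathbb Ez^{X(n)}=\sum_r\frac1{r!}\sum_{\ell_1+\dots+\ell_r=n}\ \prod_{i\le r}\frac{1+(z-1)p_{\ell_i}}{\ell_i},$$
which is (3). When $p_\ell\equiv p$, the coefficient of $s^n$ is $\prod_{i\le n}(1+(z-1)p/i)$. ∎

### 2.3 Separation of labelled points

**Definition 3 (Separability)** *Points $x_1<\dots<x_N$ with labels $y_i\in\{-1,1\}$ are separable if some $g\in\mathcal G_P$ satisfies $y_ig(x_i)>0$ for all $i$. A run is a maximal group of consecutive points with equal labels.*

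We use three designs, always independent of $B$:

- equispaced points;
- an ordered uniform sample, with labels prescribed by rank;
- independent uniform samples from consecutive intervals, one for each run.

In each case, rescaling the runs makes their internal spacings equal, or i.i.d. exponential and independent between runs. Rescaling does not affect face counts.

Suppose the runs have sizes $n_0,\dots,n_k$, with $k\ge1$. Define the sum of independent terms
$$U=k+F^+(n_0-1)+\sum_{0<r<k}F(n_r-1)+F^+(n_k-1).$$
By Lemma 2, for $z\ge1$,
$$\mathbb Ez^U\le z^k\big(e^k\sqrt{n_0n_k}\;n_1\cdots n_{k-1}\big)^{z-1}.\tag{4}$$

Give $\mathbb R^N$ modulo constants the squared norm $\sum_i(u_{i+1}-u_i)^2/(x_{i+1}-x_i)$. A Brownian path is a standard Gaussian vector for this norm. Let $C$ be the cone generated by the functionals $u\mapsto u_j-u_i$ with $y_j=1$ and $y_i=-1$, and write $V=V(C)$.

**Lemma 4** *For each of the three designs:*

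*(a) $\mathbb P(V>P)\le\mathbb P(\text{not separable})\le\mathbb P(V\ge P)$.*

*(b) There is a coupling with $V\le U$.*

*(c) For equispaced points, $\mathbb E(U-V)\le2k$. If moreover $k=1$ and $n_0=n_1=n$, then $\mathbb P(V\ge2v-1)\ge\mathbb P(F^+(n)\ge v)^2$ for all $v$.*

**Proof:** The Gaussian image of $C$ is generated by the vectors $B(x_j)-B(x_i)$. It differs from $\mathbb R^P$ exactly when some hyperplane weakly separates the two classes. The points $B(x_i)$ are almost surely in general position, so those on the hyperplane are affinely independent, and a small perturbation makes the separation strict. Thus (a) follows from Lemma 1.

*The taut string.* Let $f$ be a scalar Brownian motion and write $f_i=f(x_i)$. Let $h\in\mathbb R^N$ minimize the above norm subject to $y_i(h_i-f_i)\ge0$ for all $i$. Then $h-f$ is the projection of $-f$ onto the dual cone of $C$. By polarity, we may realize $V$ as the rank of the generators of $C$ that vanish at $h-f$.

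Let $Z=\{i:h_i=f_i\}$. This rank is $|Z|-1$ if $Z$ contains both labels, and zero otherwise.

Interpolate $h$ linearly. Let $s_i$ be its slope on $[x_i,x_{i+1}]$, with $s_0=s_N=0$. The optimality conditions are
$$s_{i-1}-s_i=\mu_iy_i,\qquad\mu_i\ge0,\qquad\mu_i=0\ \text{ for }i\notin Z.$$
Since $\sum_i\mu_iy_i=0$, the set $Z'=\{i:\mu_i>0\}$ is either empty or contains both labels. Hence
$$|Z'|-1\le V\le(|Z|-1)_+.$$
We count these contacts run by run. By changing signs or reversing time, it suffices to treat a positive run $R$ that is either interior or last.

*Upper count.* On $R$, the function $h$ is concave and lies above $f$. Every point of $Z\cap R$ is therefore on the concave majorant of $f|_R$. It is a vertex, since almost surely no three points are collinear. If $R$ is last, then $s_N=0$ makes $h$ nondecreasing on $R$, so these vertices lie at or before the maximum of $f|_R$.

Thus $|Z\cap R|$ is at most one plus the number of faces, where only faces of positive slope are counted for the last run. These counts involve disjoint increments, and summing proves (b).

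*Lower count.* Let $\bar R$ be $R$ together with its neighbouring points. Let $i\in R$ be a vertex of the concave majorant of $f|_{\bar R}$. If $R$ is last, assume also that $i$ is the right end of a face of positive slope.

There is an affine function $\ell$ that equals $f$ at $x_i$ and exceeds $f$ on the rest of $\bar R$. If $R$ is last, we can take its slope positive. The function $h-\ell$ is nonnegative at $x_i$. It is negative at the neighbours of $R$, where $h\le f$. So its leftmost maximizer $j$ on $\bar R$ belongs to $R$, and $s_{j-1}>\ell'\ge s_j$.

It follows that $j\in Z'$ and $f_j-\ell(x_j)=h_j-\ell(x_j)\ge0$. This forces $j=i$, so every such vertex belongs to $Z'$.

For equispaced points, the number of these vertices has the law of $F(n_r+1)-1$ in an interior run, and of $F^+(n_r)$ in an end run. Summing expectations gives $\mathbb EV\ge\mathbb EU-2k$. For two runs of equal size, the two counts are i.i.d. given the increment between the runs. Jensen's inequality then gives the last claim. ∎

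**Example (continued)** Summing (a) over $P$ shows that the expected number of Brownian motions needed to separate equispaced labelled points is
$$\tfrac12\log n_0+\sum_{0<r<k}\log n_r+\tfrac12\log n_k+O(k).$$
In particular, one jump in the middle of $N$ points requires about $\log N$ features.

## 3 Back to regression

We now pass from finite samples to the measure of the error set. By (1), the results also describe the squared $L_2$ error of truncated functions.

### 3.1 Approximation error for a given target

**Theorem 5** *Let $A$ be a fixed set with exactly $k\ge1$ jumps. As $P\to\infty$,*
$$\frac{k\log(1/\mathrm{err}_P(A))-P}{\sqrt P}\longrightarrow\mathcal N(0,1)\quad\text{in distribution},$$
*and for every fixed $\lambda>0$,*
$$\frac1P\log\mathbb E\big[\mathrm{err}_P(A)^\lambda\big]\longrightarrow-\log\Big(1+\frac\lambda k\Big).$$

The proof is given in Appendix A. Neither limit depends on the positions of the jumps.

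### 3.2 Approximation error over all targets

The features are drawn once, so it is natural to ask that they serve all targets simultaneously.

**Theorem 6** *There is a universal constant $C$ with the following property. For all $1\le k\le P$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\mathrm{err}_{P,k}\le C\,\eta^{-1/(ek)}\Big(\frac Pk\Big)^2\exp\Big(-\frac P{ek}\Big).\tag{5}$$
*In particular, $\mathbb E\,\mathrm{err}_{P,k}\le2C(P/k)^2e^{-P/(ek)}$. For every fixed $k\ge1$,*
$$\lim_{P\to\infty}\frac1P\log\mathrm{err}_{P,k}=-\frac1{ek}\quad\text{almost surely}.\tag{6}$$

The proof is given in Appendix B.

**Example (continued)** As $\varepsilon\to0$, approximating a given jump to accuracy $\varepsilon$ takes $(1+o(1))\log(1/\varepsilon)$ Brownian motions, in probability. Approximating every jump takes $(e+o(1))\log(1/\varepsilon)$.

### 3.3 Excess risk bound

**Corollary 7** *Suppose that the responses are bounded and that the law $\mathcal P$ of the inputs has a bounded density. Let $N\ge2$ and $P=\lceil3k\log N\rceil$. Let $\hat f$ minimize the empirical squared error among the functions $f_{\{g>0\}}$, $g\in\mathcal G_P$. Then, with $f^*=f_A$,*
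$$\mathbb E_{\mathcal G_P}\sup_{A\in\mathcal A_k}\mathbb E_{X,Y}\|\hat f-f_A\|_{\mathcal P}^2\le C'\,\frac{k\log^2N}{N},$$
*where $C'$ depends only on the two bounds.*

**Proof:** By Sauer's lemma, the class has at most $(eN)^{P+1}$ restrictions to any $N$ points. The deviation inequality for bounded least squares [9, Theorem 11.4] then gives, for fixed features,
$$\mathbb E_{X,Y}\|\hat f-f_A\|_{\mathcal P}^2\le2\inf_{g\in\mathcal G_P}\|f_{\{g>0\}}-f_A\|_{\mathcal P}^2+O\Big(\frac{P\log N}N\Big).$$
The infimum is $O(\mathrm{err}_{P,k})$. By Theorem 6, its expectation is $O(N^{-3/e}\log^2N)$. ∎

## 4 Discussion

**Interpretation of the exponents** The following picture is not used in the proofs. Each jump uses up features at the times of a rate-one Poisson process indexed by logarithmic scale. Using $z$ times the usual number over $t$ units of scale has probability about $e^{-tI(z)}$, where
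$$I(z)=z\log z-z+1.$$
There are about $e^t$ positions for a jump, and $I(e)=1$. The same equation produces the constant $e$ in the height of a random recursive tree [16].

**Scope** We do not claim that Brownian motions are the best features for this task: signs of polynomials of degree $k$ represent $\mathcal A_k$ exactly, up to null sets. The results describe what rough, generic features can do beyond their kernel space. The gain uses the fact that the target takes the truncation values. Also, Corollary 7 thresholds before fitting, so its optimization problem is not convex, unlike that of [15].

**Related works** With constant labels and no intercept, separability means that the convex hull of a random walk avoids the origin. Eldan [6] and Tikhomirov and Youssef [19] studied how many steps are needed to absorb it. Kabluchko, Vysotsky and Zaporozhets [10] computed the probability exactly through intrinsic volumes of Weyl chambers. They found the transition at dimension $\frac12\log N$, with its Gaussian window and large deviations.

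Theirs is the closest work, and our use of intrinsic volumes follows it. Their formula for several walks and bridges [11] would give a version of the upper bound in Lemma 4, by forcing $g$ to vanish at the jumps. To our knowledge, the matching lower bound with free zeros, the rates for the measure of the error set, and the uniform exponent are new.

Bass and Burdzy [2] showed that no line separates the past of a planar Brownian path from its future. Taut strings along a Brownian path are studied in [14], and under one-sided constraints in [13]. For random neural networks, [5, 7] give widths that suffice to separate classes at positive distance. The organization by scales in Appendix B follows the multiscale second moment method [12]. Our event is not given by a sum of contributions from different scales, and the kinematic formula supplies the missing additivity.

## 5 Conclusion and future works

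For step functions with values $\pm L$, truncation turns a polynomial approximation error into an exponential one. For fixed $k$, the typical, mean and worst-case exponents are $1/k$, $\log(1+1/k)$ and $1/(ek)$.

The upper bound (5) allows $k$ to grow with $P$, but our matching lower bound does not. It would also be interesting to find the exponents for scrambled wavelets, where the description by concave majorants is unavailable.

## References

[1] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 2014.

[2] R. Bass, K. Burdzy. Cutting Brownian paths. *Mem. Amer. Math. Soc.* 137, 1999.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

[4] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

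[5] S. Dirksen, M. Genzel, L. Jacques, A. Stollenwerk. The separation capacity of random neural networks. arXiv:2108.00207.

[6] R. Eldan. Extremal points of high-dimensional random walks and mixing times of a Brownian motion on the sphere. *Ann. Inst. H. Poincaré Probab. Stat.* 50, 2014.

[7] P. Ghosal, S. Mahankali, Y. Sun. Randomly initialized one-layer neural networks make data linearly separable. arXiv:2205.11716.

[8] F. Götze, Z. Kabluchko, D. Zaporozhets. Grassmann angles and absorption probabilities of Gaussian convex hulls. Preprint, 2019.

[9] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[10] Z. Kabluchko, V. Vysotsky, D. Zaporozhets. Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geom. Funct. Anal.* 27, 2017.

[11] Z. Kabluchko, V. Vysotsky, D. Zaporozhets. Convex hulls of random walks: expected number of faces and face probabilities. *Adv. Math.* 320, 2017.

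[12] N. Kistler. Derrida's random energy models. *Lecture Notes in Math.* 2143, 2015.

[13] M. Lifshits, S. Nikitin. Energy saving approximation of Wiener process under unilateral constraints. arXiv:2306.13305.

[14] M. Lifshits, E. Setterqvist. Energy of taut strings accompanying Wiener process. arXiv:1405.1651.

[15] O.-A. Maillard, R. Munos. Brownian motions and scrambled wavelets for least-squares regression. INRIA report, 2010.

[16] B. Pittel. Note on the heights of random recursive trees and random $m$-ary search trees. *Random Structures Algorithms* 5, 1994.

[17] E. Sparre Andersen. On the fluctuations of sums of random variables II. *Math. Scand.* 2, 1954.

[18] F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82, 1956.

[19] K. Tikhomirov, P. Youssef. When does a discrete-time random walk in $\mathbb R^n$ absorb the origin into its convex hull? *Ann. Probab.* 45, 2017.

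## A Proof of Theorem 5

**From samples to measure** We use the $\varepsilon$-net theorem [3]. Suppose a class of sets has at most $H$ traces on any $2N$ points, and $N\varepsilon\ge8$. Then $N$ i.i.d. points meet every member of probability greater than $\varepsilon$, except with probability at most $2H2^{-\varepsilon N/2}$.

Fix the features, and let $k\le P$ and $N\ge2P$. For the sets $\{g>0\}\triangle A$ with $g\in\mathcal G_P$ and $A\in\mathcal A_k$, Sauer's lemma gives $H\le(2eN/(P+1))^{2(P+1)}$. The failure probability is therefore at most $e^{-P}$ for
$$\varepsilon_N=C_1\frac PN\log\frac NP,\tag{7}$$
where $C_1$ is universal.

Now fix $A$, and draw $N$ uniform points from each of the $k+1$ intervals delimited by its jumps. A set of measure greater than $\varepsilon_N$ has relative measure greater than $\varepsilon_N$ in one of these intervals. So if $\mathrm{err}_P(A)>\varepsilon_N$, the labelled sample is inseparable with conditional probability at least $1-(k+1)e^{-P}$. Lemma 4 gives, uniformly in $N\ge2P$,
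$$\mathbb P(\mathrm{err}_P(A)>\varepsilon_N)\le(1+o(1))\,\mathbb P(U\ge P),\tag{8}$$
where all $n_r=N$.

**Limit in distribution** Fix $u\in\mathbb R$ and take $N=\lceil\exp((P+u\sqrt P)/k)\rceil$. The variable $U-k$ is a sum of independent Bernoulli variables, with mean and variance $k\log N+O(1)$. Thus $\mathbb P(U\ge P)\to\Phi(u)$, where $\Phi$ is the normal distribution function. By (8),
$$\limsup\mathbb P(\mathrm{err}_P(A)>\varepsilon_N)\le\Phi(u).$$

For the other direction, label by $A$ a uniformly shifted grid of spacing $1/N$. If $\mathrm{err}_P(A)<1/(NP)$, this grid is separable with conditional probability at least $1-1/P$. Its run sizes are of order $N$, uniformly in the shift. The corresponding $U$ obeys the same central limit theorem, and so does $V$ by Lemma 4(b,c). Lemma 4(a) gives
$$\limsup\mathbb P\big(\mathrm{err}_P(A)<1/(NP)\big)\le1-\Phi(u).$$
Both thresholds have logarithm $-\log N+O(\log P)$, which proves the first claim.

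**Upper bound on moments** Put $z=1+\lambda/k$. By (4), (8) and Markov's inequality,
$$\mathbb P(\mathrm{err}_P(A)>\varepsilon_N)=O(z^{-P}N^\lambda).$$
Take $N_j=2^jP$ for $1\le j\le J$, where $J=O(P)$ satisfies $2^{-J\lambda}\le z^{-P}$. Splitting the range of the error at the values $\varepsilon_{N_j}=O(j2^{-j})$ gives $\mathbb E\,\mathrm{err}_P(A)^\lambda\le P^{O(1)}z^{-P}$.

**Independent blocks** For the lower bound, we need a rare event on which separation fails by a definite margin. Fix $z>1$ and an integer $m\ge1$, and set
$$M=km,\qquad t=\frac P{zM},\qquad n=\lceil e^t\rceil,\qquad\nu=M(2n+1),\qquad\tau=\nu^{-6}.$$
Asymptotic notation refers to $P\to\infty$ with $k,m,z$ fixed.

A *block* is a sequence $(\zeta_{-n},\dots,\zeta_n)$ in $\mathbb R^P$. Its *chords* are the sums $\zeta_{-l}+\dots+\zeta_r$ with $0\le l,r\le n$. Its *normalized sum* is $S=(2n+1)^{-1/2}\sum_i\zeta_i$. Let $\gamma$ be the standard Gaussian law on $M$-tuples of blocks. We define three events.

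- $E$: the chords of the $M$ blocks generate $\mathbb R^P$ as a cone.
- $E_0$: every block has $\|\zeta_0\|\le P$ and $\|S\|\le P$.
- $E_1$: $E_0$ holds, and every unit vector $w$ satisfies $\langle w,v\rangle\le-\tau$ for some chord $v$.

Note that $E_1\subset E$.

**Lemma 8** $\gamma(E_1)\ge\exp(-MtI(z)-o(t))$.

**Proof:** Arrange the blocks in a $P\times\nu$ Gaussian matrix $G$. The chords generate $GC^M$, where $C$ is the cone of Lemma 4 for two equispaced runs of size $n+1$. Lemmas 1 and 4(c) give
$$\gamma(E)\ge\mathbb P(V(C)>zt)^M\ge\mathbb P\big(F^+(n+1)\ge zt/2+1\big)^{2M}=e^{-MtI(z)-o(t)}.$$
The last step is the Gärtner–Ellis theorem, since $\log\mathbb Ee^{sF^+(n+1)}=(e^s-1)t/2+O(1)$ for each real $s$.

It remains to obtain the margin. Write the chords as $Gc$, where $c$ ranges over a set $\mathcal C$ of at most $\nu^2$ vectors with entries $0$ or $1$. Let $\bar c$ be their average, and let $\chi$ be the indicator vector of the $M$ central coordinates. Then $\langle\chi,c\rangle=1$ for all $c\in\mathcal C$. Define
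$$\Lambda=\mathrm{Id}+\nu^{-3}\bar c\chi^\top.$$

We have $\det\Lambda=1+\nu^{-3}$ and $\|\Lambda^{-1}-\mathrm{Id}\|\le\nu^{-2}$. On matrices of squared Frobenius norm at most $2P\nu$, the densities of $G\Lambda$ and $G$ therefore have ratio $1+O(P/\nu)$. The remaining matrices have $\gamma$-measure $e^{-\Omega(\nu)}$. Hence $\mathbb P(G\Lambda\in E)\ge\gamma(E)/2$ for large $P$.

Also, $\gamma(E_0^c)\le e^{-\Omega(P^2)}$. Except with probability $e^{-\Omega(\nu)}$, we have $\|G^\top w\|\ge\sqrt\nu/2$ for all unit $w$ [4].

Suppose that this last property holds and that $G\Lambda\in E$. Suppose also that some unit $w$ has $\langle w,Gc\rangle>-\tau$ for all $c\in\mathcal C$. For some $c$,
$$\langle w,Gc\rangle+\nu^{-3}\langle w,G\bar c\rangle=\langle w,G\Lambda c\rangle<0,$$
so $\langle w,G\bar c\rangle<\nu^{-3}$. The positive numbers $\langle w,Gc\rangle+\tau$ thus have mean at most $2\nu^{-3}$. It follows that $|\langle w,Gc\rangle|\le2/\nu$ for all $c\in\mathcal C$.

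Every coordinate vector belongs to $\mathcal C$ or is a difference of two of its elements. Hence $\|G^\top w\|\le4/\sqrt\nu$, a contradiction. We conclude that $\gamma(E_1)\ge\gamma(E)/2-e^{-\Omega(P^2)}$. ∎

**Blocks in the Brownian path** Take $k$ nonoverlapping intervals of $[0,1]$, called *roots*, of common length $h_0\ge e^{-O(P)}$. Give them alternating signs $\sigma_1,\dots,\sigma_k$ from left to right. Let $b=(2n+1)(2P^6+1)$. Divide each root into $b^i$ *cells* of level $i$, of length $h_i=h_0b^{-i}$.

A *leaf* is a nested sequence $I_0\supset\dots\supset I_m$ of cells of levels $0,\dots,m$, such that $I_{i-1}$ contains at least $n$ level-$i$ cells on each side of $I_i$. A *site* $a$ is a choice of one leaf in each root. There are $(b-2n)^M$ sites.

For $r\le k$ and $1\le i\le m$, block $(r,i)$ of a site consists of the increments of $\sigma_rB/\sqrt{h_i}$ over the $2n+1$ level-$i$ cells centred at the cell $I_i$ of its $r$-th leaf. We write $\omega(a)$ for these $M$ blocks. Let $A(a)$ be the set whose indicator jumps by $\sigma_r$ at the midpoint of the $r$-th cell $I_m$, for each $r$.

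For $\mathbf j\in\{1,\dots,m\}^k$, let $\mathcal F_{\mathbf j}$ be generated by all level-$j_r$ increments in root $r$, for $r\le k$. It determines the blocks indexed by $J(\mathbf j)=\{(r,i):i\le j_r\}$. We write $\gamma(\cdot\mid\omega_J)$ for the measure of a section with the blocks in $J$ held fixed.

**Lemma 9** *For large $P$, the following hold.*

*(a) For every site $a$, every $\mathbf j$ and every measurable $E'\subset E_0$,*
$$\mathbb P(\omega(a)\in E')\ge\tfrac12\gamma(E'),\qquad\mathbb P(\omega(a)\in E'\mid\mathcal F_{\mathbf j})\le2\gamma\big(E'\mid\omega_{J(\mathbf j)}(a)\big).$$

*(b) Outside an event of probability at most $e^{-P^2}$, every site with $\omega(a)\in E_1$ satisfies*
$$\mathrm{err}_P(A(a))\ge\delta:=\frac{\tau^2h_m}{9P^4}=h_0e^{-(m+12)t-o(t)}.$$

**Proof:** (a) Different roots are independent, and the first block of each is standard Gaussian. For $i\ge2$, condition on the level-$(i-1)$ increments of a root, and let $\zeta'$ be the central vector of block $i-1$.

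Put $\theta=(2n+1)/b\le P^{-6}$. The normalized sum $S$ of block $i$ has conditional law $\mathcal N(\sqrt\theta\,\zeta',(1-\theta)\mathrm{Id})$. The law of the block given $S$ is unaffected by the conditioning. Its conditional density relative to a standard Gaussian block is therefore
$$(1-\theta)^{-P/2}\exp\Big(\frac{\|S\|^2}2-\frac{\|S-\sqrt\theta\,\zeta'\|^2}{2(1-\theta)}\Big).$$
This is $1+O(1/P)$ when $\|S\|,\|\zeta'\|\le P$. Multiplying at most $M$ such factors proves (a).

(b) By the reflection principle and a union bound, except with probability $O(P/\delta)e^{-\Omega(P^3)}\le e^{-P^2}$,
$$\sup_{|x-x'|\le\delta}\|B(x)-B(x')\|\le P^2\sqrt\delta=\tau\sqrt{h_m}/3.$$
Consider $g=c+\langle w,B\rangle$ with $\|w\|=1$. By $E_1$, some root $r$ contains points $x<x'$ such that
$$\sigma_r(g(x')-g(x))\le-\tau\sqrt{h_m}.$$
These points lie on opposite sides of the jump, each at distance at least $h_m/2$ from it. At one of them, $g$ has the wrong sign and absolute value at least $\tau\sqrt{h_m}/2$. The sign stays wrong on the interval of length $\delta$ that starts there and points towards the jump.

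By scaling, this covers all nonconstant $g$. A constant has error at least $h_m/2\ge\delta$. ∎

**Lower bound on moments** Centre roots of a fixed small length at the jumps of $A$, with the matching signs. Since $b$ is odd, the central site has $A(a)=A$. Lemmas 8 and 9 give
$$\liminf\frac1P\log\mathbb E\,\mathrm{err}_P(A)^\lambda\ge-\frac{\lambda(1+12/m)}{kz}-\frac{I(z)}z.$$
With $z=1+\lambda/k$, the right side tends to $-\log z$ as $m\to\infty$. This completes the proof of Theorem 5. ∎

## B Proof of Theorem 6

**Upper bound** Draw $N\ge2P$ uniform points. There are at most $2(eN/j)^j$ labellings by rank with exactly $j\ge1$ changes. For each of them, the arithmetic–geometric mean inequality gives $\sqrt{n_0n_j}\,n_1\cdots n_{j-1}\le(N/j)^j$.

Apply Lemma 4 and (4) with $z=e$. The probability that some labelling with at most $k$ changes is inseparable is at most
$$2e^{-P}\sum_{j=1}^ke^j(eN/j)^{ej}\le e^{-P}(7N/k)^{ek}.$$
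If $\mathrm{err}_{P,k}>\varepsilon_N$, then by (7) such a labelling exists with conditional probability at least $1/2$. Thus
$$\mathbb P(\mathrm{err}_{P,k}>\varepsilon_N)\le2e^{-P}(7N/k)^{ek}.$$

Choose $N=\lfloor(k/7)(\eta/2)^{1/(ek)}e^{P/(ek)}\rfloor$. If $N\ge2P$, then $\log(N/P)\le P/k$, and (5) follows. If $N<2P$, the right side of (5) exceeds one for a suitable universal $C$.

Integrating over $\eta$ gives the bound in expectation. Taking $\eta=P^{-2}$ and applying Borel–Cantelli gives the upper bound in (6).

**Controlling the coarse blocks** For the lower bound, use the construction of Appendix A with $z=e$. Then $P=eMt$ and $\gamma(E_1)\ge e^{-Mt-o(t)}$. We first discard the configurations in which some of the blocks already make $E$ too likely.

Under $\gamma$, let $K_J\subset\mathbb R^P$ be the cone generated by the chords of the blocks in a set $J$. Lemmas 1 and 4, together with (4), give for every fixed $z'\ge1$
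$$\mathbb E\,(z')^{V(K_J)}\le\exp\big((z'-1)|J|t+O(1)\big).\tag{9}$$
The cone $K_{J^c}$ is independent of $\omega_J$, and its law is orthogonally invariant. By (2) and Markov's inequality,
$$q_J:=\gamma(E\mid\omega_J)\le e^{-P}\,\mathbb Ee^{V(K_{J^c})}\;\mathbb E\big[e^{V(K_J)}\mid\omega_J\big].$$
Split the last expectation at $\ell=(e|J|+1)t$. This gives $q_J\le\pi_J+\rho_J$, where
$$\pi_J=e^{\ell-P}\,\mathbb Ee^{V(K_{J^c})}\le e^{(1+|J|-M)t+O(1)},\tag{10}$$
$$\rho_J=e^{-P}\,\mathbb Ee^{V(K_{J^c})}\;\mathbb E\big[e^{V(K_J)}\mathbf 1_{V(K_J)>\ell}\mid\omega_J\big].$$

Put $u=1/(2eM)$. Bound the indicator by $e^{u(V(K_J)-\ell)}$ and use (9). Since $e^u-1-u\le u^2$,
$$\mathbb E\rho_J\le\exp\Big(\big[-M-u+e|J|(e^u-1-u)\big]t+O(1)\Big)\le e^{-Mt-ut/2+O(1)}.$$
When $q_J>2\pi_J$, we have $q_J\le2\rho_J$. Consequently
$$\gamma(E\cap\{q_J>2\pi_J\})=\mathbb E\big[q_J\mathbf 1_{q_J>2\pi_J}\big]\le2\,\mathbb E\rho_J=o(\gamma(E_1)).$$
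There are only $2^M$ sets $J$. So the event $E_2=E_1\cap\bigcap_J\{q_J\le2\pi_J\}$ satisfies
$$\gamma(E_2)\ge e^{-Mt-o(t)},\qquad\gamma(E_2\mid\omega_J)\le2\pi_J\quad\text{for all }J\text{ and }\omega_J.\tag{11}$$

**Second moment** Fix $k$ roots, and let $Y$ count the sites with $\omega(a)\in E_2$. Lemma 9(a) and (11) give
$$\mathbb EY\ge\tfrac12(b-2n)^M\gamma(E_2)\ge e^{-o(t)}.$$

For two sites $a,a'$, let $j_r$ be the first level at which their $r$-th leaves differ, with $j_r=m$ if the leaves coincide. Write $J=J(\mathbf j)$. For both sites, the blocks in $J$ are $\mathcal F_{\mathbf j}$-measurable. The remaining blocks of $a$ and of $a'$ lie in different level-$j_r$ cells, so they are conditionally independent given $\mathcal F_{\mathbf j}$. By Lemma 9(a) and (11),
$$\mathbb P\big(\omega(a)\in E_2,\ \omega(a')\in E_2\big)\le4\pi_J\,\mathbb P(\omega(a)\in E_2).$$

Given $a$ and $\mathbf j$, there are at most $\prod_rb^{m-j_r+1}=b^{M-|J|+k}$ choices of $a'$. There are $m^k$ choices of $\mathbf j$, and $b=e^{t+o(t)}$. Hence (10) yields $\mathbb EY^2\le e^{(k+1)t+o(t)}\,\mathbb EY$, and
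$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge e^{-(k+1)t-o(t)}.$$

**Independent trials** Divide $[0,1]$ into $k\lceil e^{(k+2)t}\rceil$ equal roots, and group them $k$ at a time. The groups involve disjoint increments of $B$. The probability that $Y=0$ in every group is therefore at most $\exp(-e^{t-o(t)})$.

By Lemma 9(b) and Borel–Cantelli, almost surely for all large $P$,
$$\mathrm{err}_{P,k}\ge\exp\big(-(m+k+14)t-o(t)\big),\qquad t=\frac P{ekm}.$$
Letting $m\to\infty$ proves (6). ∎

## C The case of a random constant term

**Proposition 10** *Theorem 5 and the limit (6) remain true when $\mathcal G_P$ is replaced by $\mathrm{span}\{\xi_p+B_p:p\le P\}$.*

**Proof:** This space is contained in $\mathcal G_P$, so only the upper bounds on the error need proof. These use the two random designs.

In Lemma 4, work in $\mathbb R^N$ with the cone generated by the functionals $y_iu_i$. Add $u_1^2/(1+x_1)$ to the squared norm, and add an independent standard normal constant to $f$. Part (a) is unchanged, and now $V=|Z|$.

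The optimality conditions change only in that $s_0=h_1/(1+x_1)$. Clipping $h$ at $\pm\|f\|_\infty$ preserves the constraints and does not increase the norm, so $|s_0|\le\|f\|_\infty$. The upper count then gives
$$V\le U+1+X.$$
Here $X$ counts the faces in the first run whose slope is at most $\|f\|_\infty$ in absolute value, and $U=0$ for constant labels.

We claim that $\mathbb Ez^X=O(1)$ as $N\to\infty$, for each fixed $z\ge1$. Represent the spacings as standard exponential variables divided by their sum $\Gamma$ and multiplied by the length of the sampling interval. For $H\ge1$, let $X_H$ count the faces of the unnormalized walk with absolute slope at most $H/\sqrt N$. In (3) we then have $p_\ell\le\min(1,H\sqrt{\ell/N})$, so
$$\mathbb Ez^{X_H}\le\exp\Big((z-1)\sum_{\ell\le N}p_\ell/\ell\Big)\le(e^3H^2)^{z-1}.$$
Moreover, $X\le X_{H^*}$ with $H^*=\max(1,\|f\|_\infty\sqrt{N/\Gamma})$. Each moment of $H^*$ is bounded for large $N$. Splitting into dyadic ranges of $H^*$ and applying Cauchy–Schwarz proves the claim.

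Thus $U+1+X$ obeys the same central limit theorem as $U$. For each fixed $p>1$, Hölder's inequality also gives $\mathbb Ez^V=O\big((\mathbb Ez^{pU})^{1/p}\big)$. In the upper bounds of Appendices A and B, this replaces the factor $N^{k(z-1)}$ by $O(N^{k(z^p-1)/p})$. Letting $p\downarrow1$ recovers the same exponents. ∎
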